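\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\eqc}{\ket{G,\boldsymbol\beta,\boldsymbol\gamma}_p}

\title{Equivariant quantum circuits on weighted graphs\\ are universal with polynomial overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharing parameters is a standard way to build a symmetry into a variational quantum circuit, but it may remove much more than the symmetry requires. Skolik et al.\ proved that a circuit with one qubit per node and two angles per layer is equivariant under node permutations of a weighted graph. In this work, we prove the converse, with a polynomial bound on the depth. On graphs with random weights, including random Euclidean instances, their ansatz reproduces the output of any circuit of individually parametrized, data-dependent $X$ and $ZZ$ rotations that is run on a canonical ordering of the nodes. It needs no ancillas, and its angles are bounded, efficiently computable and independent of the graph. We also determine the exact range of the ansatz: on compact sets of generic graphs, its uniform limits are precisely the continuous equivariant maps into the spin-flip symmetric states. We give applications to the Traveling Salesperson Problem and to the hardness of classical simulation.
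\end{abstract}

\section{Introduction}

A learning model for graphs should not depend on how the nodes are numbered. The equivariant quantum circuit (EQC) of Skolik, Cattelan, Yarkoni, B\"ack and Dunjko \cite{skolik} achieves this by giving all edge gates of a layer one common angle and all node gates another. Their main theorem states that relabeling the graph only permutes the qubits of the output. This is a restriction on what the model can compute. It leaves open which equivariant maps the model does compute, and how much depth is lost by sharing the angles. Numerical work gives reason for concern: at depths one to three, the EQC behaves much like a nearest-neighbor heuristic on the Traveling Salesperson Problem (TSP) \cite{teo2}.

With equal node features, the EQC is the circuit of the quantum approximate optimization algorithm (QAOA) \cite{farhi} for weighted MaxCut. The strongest expressivity result that we know for this circuit on weighted graphs is due to Mao, Yuan, Allcock and Zhang \cite{mao}. They show that for almost all weights, it has the same dynamical Lie algebra as the circuit with one angle per gate. That result concerns one graph at a time, so the angles may depend on the graph, and it gives no polynomial bound on the depth. A trained model, however, has to use the same angles on all of its inputs.

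In this work, we remove both limitations. Theorem~\ref{thm:main} shows that one list of angles, of polynomial length, lets the EQC simulate an unconstrained circuit on a random weighted graph that is unknown when the angles are chosen. Theorem~\ref{thm:range} turns the equivariance theorem of \cite{skolik} into a characterization: on generic graphs, relabeling and the global spin flip are the only symmetries that constrain the output. The proofs rest on a spin echo that extracts a transverse field with a different strength on every node. From this field, the circuit ranks its own nodes and addresses them by rank.

\section{Results}

In this section, we recall the ansatz, state the two theorems and derive their consequences. Throughout, $n\ge5$. The polynomials $\poly(\cdot)$ and the constants in $O(\cdot)$ are absolute.

\subsection{Equivariant quantum circuit}

A graph $G=(\eps,\alpha)$ on the nodes $1,\dots,n$ consists of weights $\eps_{uv}=\eps_{vu}\in[0,2]$ for $u\ne v$ and node features $\alpha_v\in[1,2]$. Let $\Gn$ be the set of these graphs. Rescaling the angles allows any bounded range of nonnegative weights, and any feature range $[a,2a]$ with $a>0$, such as $[\pi/2,\pi]$. With
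\[
H=\sum_{u<v}\eps_{uv}Z_uZ_v,\qquad B=\sum_v\alpha_vX_v,\qquad \ket s=\ket+^{\otimes n},
\]
the EQC of depth $p$ prepares
\begin{equation}
\eqc=e^{-i\beta_pB/2}e^{-i\gamma_pH}\cdots e^{-i\beta_1B/2}e^{-i\gamma_1H}\ket s .
\end{equation}
For a permutation $\sigma$, let $\sigma G$ be the graph in which node $v$ is renamed $\sigma(v)$, and let $P_\sigma$ move qubit $v$ to position $\sigma(v)$. A map $\Psi$ from graphs to states is \emph{equivariant} if $\Psi(\sigma G)=P_\sigma\Psi(G)$. Theorem~1 of \cite{skolik} says that $G\mapsto\eqc$ is equivariant for all angles.

We compare the EQC to circuits that address each qubit separately and may load any part of the input into any gate.

\begin{definition}[Unconstrained circuit]
An unconstrained circuit $C(G)$ of size $L$ is a product of at most $L$ gates $\exp(-if(\ell(G))A)$. Here $A$ is one of the operators $X_a$ or $Z_aZ_b$, $\ell$ is a linear form in the weights and features with coefficients in $[-1,1]$, and $f:\mathbb R\to\mathbb R$ is $L$-Lipschitz with $|f(0)|\le L$. Each gate has its own $A$, $\ell$ and $f$.
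\end{definition}

Examples are multi-angle QAOA \cite{herrman} and the non-equivariant circuit (NEQC) of \cite{skolik}. All these gates preserve the \emph{even} subspace, on which $X^{\otimes n}=1$. In the basis $(\ket{y,0}+\ket{\bar y,1})/\sqrt2$, where $\bar y$ is the complement of $y\in\{0,1\}^{n-1}$, this subspace consists of $n-1$ logical qubits. For $a,b<n$, the operators $X_a$, $Z_aZ_n$ and $Z_aZ_b$ act as the logical $X_a$, $Z_a$ and $Z_aZ_b$. The gates with constant angles are therefore a standard universal gate set on $n-1$ qubits.

An unconstrained circuit can be made equivariant by sorting its input. Define the \emph{key} of node $v$ as
\begin{equation}
\nu_v=\alpha_v^3d_v,\qquad d_v=\sum_{j\neq v}\eps_{vj}^2 .
\end{equation}
If the keys are distinct, let $r(v)$ be the rank of $\nu_v$ in increasing order, and put
\[
C^\sharp(G)=P_r^\dagger\,C(rG)\,P_r .
\]
This is the circuit $C$ with the node of rank $a$ in the role of node $a$.

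\begin{definition}[Random weights]
For $\rho\ge1$, the weights are $\rho$-random if one of the following holds.
\begin{itemize}
\item[(I)] The $\eps_{uv}$, $u<v$, are independent, with densities at most $\rho$ on $[0,2]$.
\item[(II)] $\eps_{uv}=|x_u-x_v|$ for independent points $x_v$ with densities at most $\rho$ on $[0,1]^2$.
\end{itemize}
\end{definition}

The densities may differ from edge to edge, or from point to point. As in smoothed analysis \cite{spielman}, this covers an arbitrary instance perturbed by noise of inverse polynomial size. In both models the keys are almost surely distinct.

\begin{theorem}[Universality with polynomial overhead]\label{thm:main}
Let $C$ be an unconstrained circuit of size $L$ on $n$ qubits, let $\rho\ge1$ and let $0<\eta<1$. There are $p\le\poly(n,L,\rho,1/\eta)$ and $\boldsymbol\beta,\boldsymbol\gamma\in[-2,2]^p$ such that
\begin{equation}
\E\,\big\|\eqc-C^\sharp(G)\ket s\big\|\le\eta
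\end{equation}
for every $\rho$-random distribution of the weights and every $\alpha\in[1,2]^n$. If $G\mapsto C(G)\ket s$ is equivariant, the same bound holds with $C$ in place of $C^\sharp$. Given the linear forms of $C$ and the ability to evaluate its functions $f$, the angles can be computed in time $\poly(n,L,\rho,1/\eta)$.
\end{theorem}

In the second assertion, only the final state of $C$ has to be equivariant. Its gates may break the symmetry in any way. The proof is given in the supplementary material.

\subsection{Analysis of expressivity}

If the depth is not restricted, the approximation can be made uniform away from an explicit exceptional set.

\begin{definition}[Generic graph]\label{def:generic}
A graph is generic if
\begin{itemize}
\item[(i)] $\sum_{u<v}c_{uv}\eps_{uv}\neq0$ for every nonzero integer vector $c$ with $\max|c_{uv}|\le8$, and
\item[(ii)] $\sum_vc_v\nu_v\ne0$ for every nonzero integer vector $c$ with $\sum|c_v|\le4$.
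\end{itemize}
For $0<\delta<1$, a graph is $\delta$-separated if all its weights, and the absolute values of all sums in (ii), are at least $\delta$.
\end{definition}

For each fixed $\alpha$, a graph with $\rho$-random weights is almost surely generic (Lemma~\ref{lem:anti}).

\begin{theorem}[Exact range of the ansatz]\label{thm:range}
Let $\mathcal K\subset\Gn$ be a compact set of generic graphs that is closed under relabeling. A map $\Psi:\mathcal K\to(\mathbb C^2)^{\otimes n}$ is a uniform limit of maps $G\mapsto\eqc$ if and only if it is continuous and equivariant, and its values are even unit vectors.
\end{theorem}

The proof is again in the supplementary material. Some exceptional set is unavoidable in both theorems, since at $\eps=0$ the output is always a multiple of $\ket s$. Zero features must be excluded as well. If $\alpha_u=\alpha_v=0$, then $Z_uZ_v$ commutes with every gate, and so $\langle Z_uZ_v\rangle=0$ for all angles.

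\subsection{Neural combinatorial optimization with the EQC}

In \cite{skolik}, a tour is built by moving from the current node $u$ to the unvisited node $v$ with the largest Q-value $\eps_{uv}\langle Z_uZ_v\rangle$. The node features record which nodes have been visited. The expressivity analysis there treats a single instance, and leaves open whether one parameter setting can be optimal on many instances at once. We answer this question after one change of encoding: visited and unvisited nodes get the features $1$ and $2$ (equivalently $\pi/2$ and $\pi$), instead of $0$ and $\pi$.

\begin{corollary}[Simultaneously optimal tours]\label{cor:tsp}
Let $\mathcal X$ be a compact set of weight vectors such that all graphs in $\mathcal X\times\{1,2\}^n$ are generic. Then one parameter setting produces the optimal tour for every instance in $\mathcal X$ and every start node. In particular, for every $\rho$-random distribution and every $\eta>0$, one parameter setting produces the optimal tour with probability at least $1-\eta$.
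\end{corollary}

\begin{proof}
Let $\mathcal K$ consist of all relabelings of the graphs in $\mathcal X\times\{1,2\}^n$. By Definition~\ref{def:generic}(i), different tours have different lengths. The edge set $T^*$ of the optimal tour is thus unique and locally constant on $\mathcal K$. Label the basis states by $z\in\{\pm1\}^n$ and set
\[
\Psi(G)=2^{-n/2}\sum_z\Big(1+\frac1n\sum_{\{u,v\}\in T^*}z_uz_v\Big)^{1/2}\ket z .
\]
This map satisfies the conditions of Theorem~\ref{thm:range}. It has $\langle Z_uZ_v\rangle=1/n$ on $T^*$ and $0$ on all other edges. The weights are bounded away from zero on $\mathcal K$, so in a sufficiently good uniform approximation every edge of $T^*$ has a larger Q-value than every other edge. The selection rule then follows $T^*$. The last claim follows from Lemma~\ref{lem:anti}(a) and the inner regularity of probability measures.
\end{proof}

The corollary does not bound the depth, so it does not give an efficient algorithm for the TSP.

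\subsection{Hardness of classical simulation}

Circuits whose gates commute with all qubit permutations admit efficient classical simulation in a broad range of settings \cite{anschuetz}. The EQC is different, even on typical inputs and at constant accuracy.

\begin{corollary}[Hardness on typical instances]\label{cor:bqp}
Let $G$ be the distance graph of $n$ independent uniform points in $[0,1]^2$, with all features equal to $1$. Suppose that a randomized classical algorithm, given the angles and access to the digits of the points, estimates all $\langle Z_uZ_v\rangle$ within $1/2$ in polynomial time. Suppose also that for every choice of angles it succeeds with probability at least $3/4$ over the points and its own randomness. Then $\mathsf{BPP}=\mathsf{BQP}$.
\end{corollary}

\begin{proof}
Write a $\mathsf{BQP}$ computation with error at most $1/10$ on the logical qubits, as an unconstrained circuit with constant angles. Its output has $|\langle Z_1Z_n\rangle|\ge0.8$, and the sign gives the answer. Compute the angles of Theorem~\ref{thm:main} for $\rho=1$ and $\eta=10^{-3}$, and draw the points. By Markov's inequality, the error in the state is at most $0.1$ with probability at least $0.99$. In that case, the correlation between the nodes of ranks $1$ and $n$ has the correct sign and absolute value at least $0.6$. By Lemma~\ref{lem:anti}(a), $O(\log n)$ digits per coordinate identify these two nodes with probability at least $0.99$. The algorithm thus yields the answer with probability at least $0.73$.
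\end{proof}

\section{Discussion}

On randomly weighted graphs, sharing the angles costs at most a polynomial factor in depth. An EQC can match an NEQC that is given a sorted input, and standard QAOA with fixed angles can match multi-angle QAOA in the same sense. With nonzero node features, local decision making of the kind observed in \cite{teo2} is not forced by the architecture.

The degree of our polynomial is very large, and we have not tried to optimize it. The construction is not a proposal for near-term hardware. It also says nothing about finding good angles by training, which faces barren plateaus at large depth \cite{mao}. We leave open whether polynomial depth suffices uniformly over all $\delta$-separated graphs with $\delta=1/\poly(n)$, and whether the results extend to sparse graphs.

\section{Methods}

\subsection{Geometric learning and global control}

Mernyei, Meichanetzidis and Ceylan \cite{mernyei} proved that a broader class of equivariant circuits approximates functions on graphs of bounded size. Their construction uses several qubits per node, freely chosen shared gates and classical pooling. Theorem~\ref{thm:range} concerns the whole output state of the two-angle circuit, over a continuum of weights.

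The Lie algebras of multi-angle QAOA were classified by Kazi et al.\ \cite{kazi}. Mao et al.\ \cite{mao} isolate the operators $X_v$ by applying graph-dependent polynomials in $[H,[H,\cdot\,]]$ to the mixer, and we start from the same double commutator. Tsvelikhovskiy \cite{tsvel} gives synthesis bounds in terms of the dimension of the Lie algebra or of the state space. Both dimensions are exponential in our setting.

Lloyd \cite{lloyd} and Morales, Biamonte and Zimbor\'as \cite{morales} proved universality of QAOA for suitably designed Hamiltonians. Werner \cite{werner} established a polynomial equivalence between the global transverse-field Ising model and the gate model. In Theorem~\ref{thm:main} the couplings can be neither chosen nor inspected. Hadfield \cite{hadfield} showed that exact evaluation of QAOA expectation values is $\#\mathsf P$-hard on worst-case graphs from depth two on. Corollary~\ref{cor:bqp} needs polynomial depth, but allows constant error and random graphs.

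Our proofs borrow several ideas. Refocusing by an echo goes back to Hahn \cite{hahn}, and averaging over conjugated Hamiltonians to Haeberlen and Waugh \cite{haeberlen}. Building functions of unknown parameters from commutators is the method of ensemble control \cite{li}. Sorting by degree is the first step in the canonical labeling of random graphs by Babai, Erd\H os and Selkow \cite{babai}. The new steps are the echo that isolates the keys, its analysis at polynomial times, and the conversion of keys into ranks inside the circuit.

\subsection{Filters and available Hamiltonians}

Besides $H$ and $B$, the proofs use the \emph{key field}
\[
N=\sum_v\nu_vX_v .
\]
A Hamiltonian will mean a Hermitian operator that depends on $G$. Fix a set of generators, either $\{H,B\}$ or $\{H,B,N\}$. A \emph{word} of length $q$ is a product of $q$ factors $e^{-itK}$, where each $K$ is a generator and each $t\in[-1,1]$ is independent of $G$. A word in $H,B$ is an EQC of depth $q$ with angles in $[-2,2]$, in which one angle of each layer is zero. Every generator, and hence every word, satisfies
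\begin{equation}\label{eq:cov}
W(\sigma G)=P_\sigma W(G)P_\sigma^\dagger .
\end{equation}

\begin{definition}[Available Hamiltonian]
Let $\mathcal S\subset\Gn$ and $m\ge n$. A Hamiltonian $K$ is $(m,c)$-available on $\mathcal S$ if $\|K\|\le m^c$ on $\mathcal S$ and, for all $|t|\le1$ and $0<\eta<1$, some word of length at most $(m/\eta)^c$ is within $\eta$ of $e^{-itK}$ in operator norm, everywhere on $\mathcal S$.
\end{definition}

The generators have norm at most $32n^2$, so they are $(m,5)$-available. A \emph{filter} is a Lipschitz function $f:\mathbb R\to\mathbb C$ with $f(-x)=\overline{f(x)}$. The map $\ad_K=[K,\cdot\,]$ is diagonalizable with real spectrum, and $f(\ad_K)$ sends Hamiltonians to Hamiltonians. The filter $ix$ gives a commutator, and the filter $e^{itx}$ gives conjugation by $e^{itK}$.

\begin{lemma}[Closure rules]\label{lem:closure}
For every $c\geq1$ there is a $c'$, depending only on $c$, such that the following Hamiltonians are $(m,c')$-available on $\mathcal S$:
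\begin{itemize}
\item[(a)] a linear combination of at most $m$ Hamiltonians that are $(m,c)$-available, with constant coefficients in $[-m,m]$;
\item[(b)] any $K$ that, for each integer $k\ge2$, is within $m/k$ on $\mathcal S$ of an $(mk,c)$-available Hamiltonian;
\item[(c)] $f(\ad_K)M$, where $K$ and $M$ are $(m,c)$-available and $f$ is an $m$-Lipschitz filter with $|f(0)|\le m$.
\end{itemize}
\end{lemma}

\begin{proof}
Errors add under products of unitaries, and long evolutions can be cut into steps of duration at most one. Part (a) thus follows from the Trotter bound
\[
\Big\|e^{-it\sum_jK_j}-\Big(\prod_je^{-itK_j/q}\Big)^q\Big\|\le\frac{t^2}{q}\Big(\sum_j\|K_j\|\Big)^2 .
\]
For (b), use $\|e^{-itK}-e^{-itK'}\|\le|t|\,\|K-K'\|$ with $k=\lceil2m/\eta\rceil$. The case $k=2$ bounds $\|K\|$.

For (c), the spectrum of $\ad_K$ lies in $[-D,D]$ with $D=2m^c$. Extend the restriction of $f$ to this interval by reflections at $\pm D$. The result is an $m$-Lipschitz filter of period $4D$. Its Fourier series $\sum_jb_je^{it_jx}$, with $t_j=\pi j/(2D)$, has real coefficients. Parseval's identity gives $\sum_jt_j^2b_j^2\le m^2$. By Cauchy--Schwarz, $\sum_j|b_j|=O(Dm)$ and $\sum_{|j|>q}|b_j|\le Dm/\sqrt q$. Therefore
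\[
\Big\|f(\ad_K)M-\sum_{|j|\le q}b_j\,e^{it_jK}Me^{-it_jK}\Big\|\le\frac{Dm^{c+1}}{\sqrt q}.
\]
Take $q=\lceil(Dm^ck)^2\rceil$. The evolution under $e^{it_jK}Me^{-it_jK}$ is $e^{it_jK}e^{-itM}e^{-it_jK}$. By (a), the finite sum is thus $(mk,c'')$-available with $c''$ depending only on $c$. Now apply (b).
\end{proof}

Once $m$ is fixed, \emph{available} will mean $(m,c)$-available for an absolute constant $c$. The bounds $m$ in the lemma may be replaced by any fixed power of $m$. All constructions below nest the three rules to a bounded depth, so all word lengths stay polynomial. The proof of the lemma is constructive. Fourier coefficients and times are needed only to inverse polynomial accuracy, and Riemann sums provide the coefficients. The words can therefore be computed in polynomial time.

We evaluate filters by one formula. If $[K,S]=i\lambda T$ and $[K,T]=-i\lambda S$, then $\ad_K(S\pm iT)=\pm\lambda(S\pm iT)$, and so
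\begin{equation}\label{eq:rot}
f(\ad_K)S=\operatorname{Re}f(\lambda)\,S-\operatorname{Im}f(\lambda)\,T .
\end{equation}
Call $(J,S,T)$ a \emph{triple} if $[J,S]=2iT$, $[S,T]=2iJ$ and $[T,J]=2iS$. An example is $(X_a,Z_aZ_b,-Y_aZ_b)$. Multiplying it by the projectors $(1\pm X_aX_b)/2$, which commute with its members, gives the triples
\begin{equation}\label{eq:modes}
J^\pm_{ab}=\frac{X_a\pm X_b}2,\qquad S^\pm_{ab}=\frac{Z_aZ_b\mp Y_aY_b}2,\qquad T^\pm_{ab}=-\frac{Y_aZ_b\pm Z_aY_b}2 .
\end{equation}
For any field $K=\sum_v\phi_vX_v$, formula \eqref{eq:rot} applies to $S^\pm_{ab}$ and $T^\pm_{ab}$ with $\lambda=2(\phi_a\pm\phi_b)$.

\appendix
\section{Supplementary discussion}

We first show that words in $H,B,N$ simulate unconstrained circuits. We then produce $N$ from $H$ and $B$, and combine the two steps.

\subsection{Proof that the key field addresses nodes by rank}

\begin{lemma}[Addressing]\label{lem:address}
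Let $C$ be an unconstrained circuit of size $L$, and let $0<\delta,\eta<1$. There is a word $W$ in $H,B,N$ of length $\poly(n,L,1/\delta,1/\eta)$ such that $\|W(G)-C^\sharp(G)\|\le\eta$ for every $\delta$-separated $G$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of $\delta$-separated graphs with $\nu_1<\dots<\nu_n$. By \eqref{eq:cov}, it suffices to approximate $C$ on $\mathcal S$. We take $m=nL/\delta$ and show that the Hamiltonian of every gate of $C$ is available on $\mathcal S$.

A \emph{mode} is an index $e=(a,b,\pm)$ with $a>b$. Write $\eps_e=\eps_{ab}$ and $\lambda_e=2(\nu_a\pm\nu_b)$, and let $(J_e,S_e,T_e)$ be the triple \eqref{eq:modes}. Then $H=\sum_e\eps_eS_e$. On $\mathcal S$, the numbers $\lambda_e$ lie in $[2\delta,128n]$, and any two of them differ by at least $2\delta$.

\emph{Step 1: conversion.} We claim that for every set $\mathcal M$ of modes,
\begin{equation}\label{eq:convert}
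\sum_{e\in\mathcal M}\eps_eS_e\ \text{ available}\quad\Longrightarrow\quad\sum_{e\in\mathcal M}J_e\ \text{ available}.
\end{equation}
Fix an integer $k\ge2$, and put $\chi(x)=\max(0,1-|x|/\delta)$. Let $w$ run over the grid $(\delta/k)\mathbb Z\cap[\delta,130n]$. Apply the filters $\chi(|x|-w)$ and $-i\operatorname{sgn}(x)\chi(|x|-w)$ of $\ad_N$ to the left-hand sum. Both are $1/\delta$-Lipschitz, since $w\ge\delta$. By \eqref{eq:rot}, the results are
\[
K_w=\sum_{e\in\mathcal M}y_{e,w}S_e,\qquad K'_w=\sum_{e\in\mathcal M}y_{e,w}T_e,\qquad y_{e,w}=\chi(\lambda_e-w)\,\eps_e .
\]
For each graph in $\mathcal S$ and each $w$, at most one $y_{e,w}$ is nonzero. Take the filter $\varphi(x)=-2ix/\max(x^2,(2\delta/k)^2)$, whose Lipschitz constant is at most $k^2/\delta^2$. Formula \eqref{eq:rot}, applied to the pair $(T_e,J_e)$ with $\lambda=2y_{e,w}$, gives
\[
\varphi(\ad_{K_w})K'_w=\sum_{e\in\mathcal M}\min\big(1,(ky_{e,w}/\delta)^2\big)\,J_e .
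\]
For a fixed $e$, the coefficient is nonzero at no more than $2k$ grid points. Since $\eps_e\ge\delta$, it equals $1$ whenever $|\lambda_e-w|\le\delta(1-1/k)$, and this holds at $2k-2$ or more grid points. Hence
\[
\Big\|\frac1{2k}\sum_w\varphi(\ad_{K_w})K'_w-\sum_{e\in\mathcal M}J_e\Big\|\le\frac{n^2}k .
\]
The first sum is $(mk,O(1))$-available, so Lemma~\ref{lem:closure}(b) proves \eqref{eq:convert}.

\emph{Step 2: ranks.} Applying \eqref{eq:convert} to $H$ shows that
\[
R=\sum_{a>b}(J^+_{ab}+J^-_{ab})=\sum_a(a-1)X_a
\]
is available. Next consider the filter
\begin{equation}\label{eq:g}
g(x)=\max\big(-1,\min(1,3-|x|)\big).
\end{equation}
Since $2|\alpha_a-\alpha_b|\le2$ and $2(\alpha_a+\alpha_b)\ge4$, we have $g(\ad_B)S^\pm_{ab}=\mp S^\pm_{ab}$. Thus $\frac12(H-g(\ad_B)H)=\sum_{a>b}\eps_{ab}S^+_{ab}$ is available.

Suppose that $K=\sum_a\phi_aX_a$ has nonnegative integer coefficients, and let $q$ be an integer. Applied to a sum of plus modes, the filter $\max(0,1-\big||x|-2q\big|)$ of $\ad_K$ keeps exactly those with $\phi_a+\phi_b=q$. With $K=R$ we obtain $\sum_{a>b,\,a+b=q}\eps_{ab}S^+_{ab}$ for each $q$. Convert these sums by \eqref{eq:convert} and add them with weights $2q^2$. This makes available
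\[
R'=\sum_a\phi_aX_a,\qquad \phi_a=\sum_{b\ne a}(a+b)^2=(n-4)a^2+n(n+1)a+\sum_{b=1}^nb^2 .
\]
As $n\ge5$, the numbers $a+b$ and $\phi_a+\phi_b$ determine $a^2+b^2$, and hence $\{a,b\}$. Filtering with $R$ and then with $R'$ therefore isolates any single term $\eps_{ab}S^+_{ab}$. By \eqref{eq:convert}, each $X_a+X_b$ is available. For distinct $a,b,c$ we have
\begin{equation}\label{eq:triangle}
2X_a=(X_a+X_b)+(X_a+X_c)-(X_b+X_c),
\end{equation}
so each $X_a$ is available.

\emph{Step 3: gates.} We now have $\eps_{ab}Z_aZ_b=\frac1{16}\ad_{X_a}^2\ad_{X_b}^2H$ for all $a\ne b$. For the triple $(J,S,T)=(X_a,Z_aZ_b,-Y_aZ_b)$, formula \eqref{eq:rot} gives
\[
f(\ad_{\eps_{ab}S})J=\operatorname{Re}f(2\eps_{ab})\,J+\operatorname{Im}f(2\eps_{ab})\,T .
\]
The filter $i\max(-1,\min(1,x/(2\delta)))$ yields $T$, and a commutator with $J$ yields $S$. So all members of all these triples are available. The filter $|x|/2$ yields $\eps_{ab}X_a$. Moreover, $\frac14\ad^2_{Z_aZ_b}B=\alpha_aX_a+\alpha_bX_b$, and the combination in \eqref{eq:triangle} yields $\alpha_aX_a$.

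Let $\theta(G)$ be a real function. If $\theta$ times one member of such a triple is available, then commutators give $\theta$ times the other two. We can thus pass from $\theta X_a$ to $\theta Z_aZ_b$, and from there to $\theta X_b$. It follows that $\ell(G)X_a$ is available for every $a$ and every linear form $\ell$ that occurs in $C$.

Finally, let $f$ be the function that accompanies $\ell$ in a gate. Since $|\ell|\le2n^2$, the available Hamiltonian $K=(\ell+2n^2)X_a$ has a nonnegative coefficient. The filter $f(|x|/2-2n^2)$ of $\ad_K$ sends $Z_aZ_b$ to $f(\ell)Z_aZ_b$. One more commutator gives $f(\ell)X_a$. Approximating each gate within $\eta/L$ completes the proof.
\end{proof}

\subsection{Proof that an echo produces the key field}

A direct computation gives $\frac14\ad_H^2B=\sum_v\alpha_vX_v\big(\sum_{j\ne v}\eps_{vj}Z_j\big)^2$. The map $g(\ad_B)$ from \eqref{eq:g} fixes the identity, commutes with multiplication by $X_v$, and sends $Z_jZ_k=S^+_{jk}+S^-_{jk}$ to $Y_jY_k$. On all of $\Gn$ we therefore have
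\begin{equation}\label{eq:M}
M:=\tfrac14\,g(\ad_B)\ad_H^2B=\sum_v\alpha_vd_vX_v+2\sum_v\sum_{\substack{j<k\\ j,k\ne v}}\alpha_v\eps_{vj}\eps_{vk}\,X_vY_jY_k .
\end{equation}
The terms of the first sum flip one spin, and those of the second flip three. The echo separates the two kinds. Write $K(t)=e^{itH}Ke^{-itH}$, and for $\tau\ge1$ define
\begin{equation}\label{eq:echo}
N_\tau=-\frac1{2\tau}\int_0^\tau\big[B(t),[B(t),M(2t)]\big]\,dt .
\end{equation}

\begin{lemma}[Echo]\label{lem:echo}
With $m=n\tau$, the Hamiltonian $N_\tau$ is available on $\Gn$ from the generators $H,B$ alone. Moreover,
\begin{equation}\label{eq:expansion}
N_\tau-N=\sum_\mu a_\mu A_\mu D_\mu
\end{equation}
is a sum of $O(n^5)$ terms, where $a_\mu(G)$ is a scalar of size $O(n)$, $A_\mu$ is unitary, and $D_\mu$ is diagonal with
\begin{equation}\label{eq:decay}
|\bra zD_\mu\ket z|\le\min\Big(1,\frac2{\tau|\omega_{\mu,z}|}\Big).
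\end{equation}
Each $\omega_{\mu,z}$ is a fixed linear form in the weights with integer coefficients in $[-8,8]$. For each $\mu$ there are a node $j$, a set $I\not\ni j$ of at most five nodes, and a node $i_0\in I$ with the following property. For every $z$, the coefficient of $\eps_{ij}$ in $\omega_{\mu,z}$ is zero for $i\notin I$ and nonzero for $i=i_0$.
\end{lemma}

\begin{proof}
The integrand in \eqref{eq:echo} is built from $H$ and $B$ by a bounded number of filters, and its derivative in $t$ has norm at most $\poly(n)$. Riemann sums and Lemma~\ref{lem:closure} show that $N_\tau$ is available.

The operator $N_\tau$ is the time average of
\[
B(t)M(2t)B(t)-\tfrac12B(t)^2M(2t)-\tfrac12M(2t)B(t)^2 .
\]
Expand $B$ and $M$. Each of the $O(n^5)$ terms is a coefficient of size $O(n)$ times a product, in some order, of $X_u(t)$, $X_w(t)$ and $A(2t)$. Here $A$ is a Pauli string from \eqref{eq:M}. It flips a set $F$ of one or three spins.

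For any Pauli string $A'$ that flips the set $F'$, and any $y\in\{\pm1\}^n$,
\begin{equation}\label{eq:phase}
A'(t)\ket y=\exp\Big(-2it\sum_{a\in F',\,b\notin F'}\eps_{ab}y_ay_b\Big)A'\ket y .
\end{equation}
Each product thus maps $\ket z$ to $e^{it\omega_{\mu,z}}A_\mu\ket z$, where $A_\mu$ is its value at $t=0$. The coefficients of $\omega_{\mu,z}$ are integers of absolute value at most $2+2+4$. Averaging over $t$ gives \eqref{eq:decay}.

In the product $X_v(t)X_v(2t)X_v(t)$, the three phases cancel, so it equals $X_v$. Its coefficient is $\alpha_v^3d_v$. These terms add up to $N$, and we let $\mu$ run over all the others.

Suppose first that some node $j$ lies outside $I=\{u,w\}\cup F$. By \eqref{eq:phase}, the coefficient of $\eps_{ij}$ vanishes for $i\notin I$. For $i\in F$ it is $\pm4$, plus a contribution $\pm2$ for each of $u,w$ that equals $i$. It is therefore nonzero unless $u=w=i$. This provides $i_0$, except when $F=\{v\}$ and $u=w=v$. In that case the remaining products are $X_v(t)^2X_v(2t)$ and $X_v(2t)X_v(t)^2$. Both equal $X_v(2t)$, so $i_0=v$ has coefficient $\pm4$.

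If no such $j$ exists, then $n=5$ and the nodes $u,w$ are distinct and outside $F$. Take $j=u$, let $I$ consist of the other four nodes, and take any $i_0\in F$. Its coefficient is $\pm4\pm2\ne0$.
\end{proof}

On a compact set of generic graphs, all $|\omega_{\mu,z}|$ are bounded away from zero. Hence $\|N_\tau-N\|\to0$ uniformly there. This does not give a polynomial bound, because among the exponentially many frequencies some may be exponentially small. We show instead that a state which varies slowly with the weights is unlikely to have much weight on the corresponding basis states.

\subsection{Proof that a polynomial echo time suffices for random weights}

For a term $\mu$ of \eqref{eq:expansion}, let $\xi$ denote the variable $\eps_{i_0j}$ in model (I), and the point $x_j$ in model (II). We write $\Pr_\xi$ and $\E_\xi$ for probability and expectation over $\xi$, with the other independent variables fixed.

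We use one standard estimate \cite{carbery}. For every nonzero real polynomial $Q$ of degree at most $d$ on a unit cube, there is a constant $C_Q$ such that the set $\{|Q|\le y\}$ has volume at most $C_Q\,y^{1/d}$ for all $y>0$.

\begin{lemma}[Anti-concentration]\label{lem:anti}
Fix $\alpha\in[1,2]^n$, and let the weights be $\rho$-random.
\begin{itemize}
\item[(a)] The graph is almost surely generic. It fails to be $\delta$-separated with probability $O(n^4\rho\sqrt\delta)$.
\item[(b)] There is an absolute constant $\kappa>0$ such that, for every $\mu$ and $0<y\le1$,
\[
\E\max_z{\Pr}_\xi\big(|\omega_{\mu,z}|\le y\big)=O(\rho^4y^\kappa).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We first note that a nontrivial linear combination of the distances between free points in the plane is nonzero almost everywhere. Choose a point $x$ that occurs in it, and fix distinct positions $x_i$ for the others. The combination is then a constant plus $\sum_ic_i|x-x_i|$, with some $c_i\ne0$. It is continuous but not differentiable at that $x_i$, so it does not vanish identically. It is real analytic on the connected complement of the $x_i$, so its zero set has measure zero.

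(a) Condition (i) of Definition~\ref{def:generic} holds almost surely. This is clear in model (I), and follows from the previous paragraph in model (II). In both models, a given weight is below $\delta$ with probability $O(\rho\delta)$.

There are $O(n^4)$ vectors $c$ in condition (ii). For one of them, put $b_v=c_v\alpha_v^3$, so that
\[
\sum_vc_v\nu_v=\sum_{v<w}(b_v+b_w)\eps_{vw}^2 .
\]
At most four of the $b_v$ are nonzero. Choose $u$ with $|b_u|$ maximal, so that $|b_u|\ge1$. In model (I), choose $w$ with $b_w=0$. The sum is quadratic in $\eps_{uw}$, with leading coefficient $b_u$. In model (II), the sum is quadratic in the first coordinate of $x_u$. Its leading coefficient $\sum_{w\ne u}(b_u+b_w)$ has absolute value at least $(n-4)|b_u|\ge1$. A quadratic whose leading coefficient is at least $1$ in absolute value lies in $(-\delta,\delta)$ on a set of length at most $3\sqrt\delta$. A union bound gives the stated probability. Letting $\delta\to0$ shows that (ii) holds almost surely.

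(b) In model (I), the coefficient of $\xi$ is a nonzero integer, so each probability is at most $2\rho y$.

In model (II), $\omega_{\mu,z}$ is the sum of a term independent of $x_j$ and of $F_c(x_j)=\sum_{i\in I}c_i|x_j-x_i|$. By Lemma~\ref{lem:echo}, $c$ is one of at most $17^5$ nonzero integer vectors. Fix $c$, let $x,x'$ be independent copies of $x_j$, and put $\Delta=F_c(x)-F_c(x')$. For fixed $(x_i)_{i\in I}$ and every real $b$,
\[
{\Pr}_\xi\big(|F_c(x_j)-b|\le y\big)^2\le{\Pr}_{x,x'}\big(|\Delta|\le2y\big).
\]
By Jensen's inequality, the quantity in (b) is thus at most $\sum_c\Pr(|\Delta|\le2y)^{1/2}$. This last probability involves at most seven points, whose joint density is at most $\rho^7$.

The function $\Delta$ is a sum of at most ten integer multiples of distances. Let $Q$ be the product of all sums obtained from it by changing the signs of these terms. Then $Q$ is even in each distance, so it is a polynomial in the coordinates. It is nonzero by the first paragraph. Its factors are bounded and $\Delta$ is one of them, so $|Q|=O(|\Delta|)$. Up to the names of the variables, $Q$ belongs to a finite list that does not depend on $n$. The sublevel estimate gives $\Pr(|\Delta|\le2y)=O(\rho^7y^{2\kappa})$ for an absolute $\kappa\in(0,1]$, which proves (b).
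\end{proof}

\begin{lemma}[Echo on slowly varying states]\label{lem:slow}
Fix $\alpha$, and let the weights be $\rho$-random. Let $\psi(\eps)$ be a unit vector that is defined for all weights in $[0,2]$ and is $\Lambda$-Lipschitz with respect to their maximum norm, where $\Lambda\ge1$. Then, for $0<\eta<1$,
\[
\E\,\|(N_\tau-N)\psi\|\le\eta\qquad\text{whenever }\ \tau\ge\poly(n,\rho,\Lambda,1/\eta).
\]
\end{lemma}

\begin{proof}
Fix a term $\mu$, and all independent variables except $\xi$. In both models, $\psi$ is a $\Lambda$-Lipschitz function of $\xi$. For $0<h<1$, cut the range of $\xi$ into $O(h^{-2})$ cells of diameter at most $h$. Let $\psi_k$ be the value of $\psi$ at a fixed point of the $k$th cell. Since $\|D_\mu\|\le1$,
\[
\|D_\mu\psi\|^2\le2\Lambda^2h^2+2\sum_k\|D_\mu\psi_k\|^2 .
\]
The unit vectors $\psi_k$ do not depend on $\xi$. Hence \eqref{eq:decay} gives
\[
\E_\xi\|D_\mu\psi_k\|^2=\sum_z|\braket{z|\psi_k}|^2\,\E_\xi|\bra zD_\mu\ket z|^2\le\frac4\tau+\max_z{\Pr}_\xi\big(|\omega_{\mu,z}|\le\tau^{-1/2}\big).
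\]
No union bound over the $2^n$ basis states is needed here. Averaging over the other variables and using Lemma~\ref{lem:anti}(b), we obtain
\[
\E\|D_\mu\psi\|^2\le2\Lambda^2h^2+O\big(h^{-2}(\tau^{-1}+\rho^4\tau^{-\kappa/2})\big).
\]
By \eqref{eq:expansion}, $\E\|(N_\tau-N)\psi\|$ is at most $O(n^6)$ times the square root of this bound. Take $h$ to be a small constant multiple of $\eta/(n^6\Lambda)$. Any $\tau$ above a polynomial threshold then makes the second term small enough.
\end{proof}

\subsection{Proof of universality with polynomial overhead}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:anti}(a), we can choose $\delta=1/\poly(n,\rho,1/\eta)$ so that $G$ fails to be $\delta$-separated with probability at most $\eta/8$. Lemma~\ref{lem:address}, with accuracy $\eta/4$, gives a word $W=W_q\cdots W_1$ in $H,B,N$ with $q\le\poly(n,L,\rho,1/\eta)$ and
\[
\E\,\|W\ket s-C^\sharp(G)\ket s\|\le\eta/4+2\cdot\eta/8=\eta/2 .
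\]
Let $W'=W'_q\cdots W'_1$ be obtained by replacing $N$ with $N_\tau$ in every factor. We telescope so that the unmodified factors act first:
\[
W'-W=\sum_{k=1}^qW'_q\cdots W'_{k+1}\,(W'_k-W_k)\,W_{k-1}\cdots W_1 .
\]
Only factors of the form $W_k=e^{-itN}$ contribute. By Duhamel's formula, the corresponding summand maps $\ket s$ to a vector of norm at most
\[
\int_0^1\|(N_\tau-N)\psi_{k,u}\|\,du,\qquad\psi_{k,u}=e^{-iutN}W_{k-1}\cdots W_1\ket s .
\]
The generators $H$, $B$ and $N$ are $O(n^2)$-Lipschitz in the weights. Each $\psi_{k,u}$ is therefore $O(n^2q)$-Lipschitz, and this constant does not depend on $\tau$. Lemma~\ref{lem:slow}, with accuracy $\eta/(4q)$, provides $\tau\le\poly(n,L,\rho,1/\eta)$ such that $\E\|(W'-W)\ket s\|\le\eta/4$.

By Lemma~\ref{lem:echo}, each factor $e^{-itN_\tau}$ can be replaced by a word in $H,B$ of polynomial length, with error at most $\eta/(4q)$ on all of $\Gn$. The result is an EQC of polynomial depth, with angles in $[-2,2]$ and expected error at most $\eta$.

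All choices depend only on $C$, $n$, $\rho$ and $\eta$. They can be made in polynomial time, as explained after Lemma~\ref{lem:closure}. Finally, if $\Psi(G)=C(G)\ket s$ is equivariant, then $P_r\ket s=\ket s$ gives $C^\sharp(G)\ket s=P_r^\dagger\Psi(rG)=\Psi(G)$.
\end{proof}

\subsection{Proof of the exact range of the ansatz}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Every EQC output is continuous in $G$, has norm one, and is equivariant by \eqref{eq:cov}. It is even because $H$ and $B$ commute with $X^{\otimes n}$. These properties pass to uniform limits.

For the converse, let $\mathcal K_0$ be the compact set of graphs in $\mathcal K$ with increasing keys. We first approximate $\Psi$ on $\mathcal K_0$ by the output of an unconstrained circuit. Approximating $\Psi$ by a polynomial map into the even subspace and normalizing, we obtain a map $\Phi$ into the even unit sphere. It is smooth on a neighborhood of $\mathcal K_0$ in $\mathbb R^{n(n+1)/2}$, and as close to $\Psi$ on $\mathcal K_0$ as we wish.

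The even unit sphere has dimension $2^n-1>n(n+1)/2+1$. The vectors $e^{i\theta}\Phi(G)$ thus form a null set, and we can pick an even unit vector $\psi_0$ that is parallel to no $\Phi(G)$. On the plane spanned by $\psi_0$ and $\Phi(G)$, exactly one special unitary maps $\psi_0$ to $\Phi(G)$. Extend it by the identity. The resulting unitary is continuous in $G$ and does not have the eigenvalue $-1$. Its principal logarithm gives a continuous traceless Hermitian operator $K(G)$ on the even subspace with $\Phi(G)=e^{-iK(G)}\psi_0$.

The gates with constant angles generate the special unitary group of the $n-1$ logical qubits. Hence $\psi_0=V_0\ket s$ for a circuit $V_0$ of such gates, and every logical Pauli string other than the identity equals $VX_1V^\dagger$ for such a circuit $V$. Expand $K(G)$ in these strings and apply the Trotter formula. This approximates $e^{-iK(G)}$, uniformly on $\mathcal K_0$, by a product of constant gates and gates $e^{-i\theta(G)X_1}$ with continuous $\theta$. By the Stone--Weierstrass theorem, each $\theta$ is a uniform limit of trigonometric polynomials. These are finite sums of functions $f(\ell(G))$ with Lipschitz $f$.

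For every $\eta>0$ we thus obtain an unconstrained circuit $C$ with $\|C(G)\ket s-\Psi(G)\|\le\eta$ on $\mathcal K_0$. Equivariance of $\Psi$ gives $\|C^\sharp(G)\ket s-\Psi(G)\|\le\eta$ on $\mathcal K$.

By compactness, all graphs in $\mathcal K$ are $\delta$-separated for some $\delta>0$. Lemma~\ref{lem:address} approximates $C^\sharp$ uniformly on $\mathcal K$ by a word in $H,B,N$. By Lemma~\ref{lem:echo} and genericity, $N_\tau\to N$ uniformly on $\mathcal K$, and the evolution under $N_\tau$ is a uniform limit of words in $H,B$. Substituting these words gives an EQC that is as close to $\Psi$ on $\mathcal K$ as we wish.
\end{proof}

\end{document}
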